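# Network-Independent Cooperative Learning with Near-Optimal Transient Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that seek the hypothesis best fitting their joint observations while communicating over an asynchronous, lossy, directed network. Mojica-Nava, Yanguas-Rojas and Uribe obtained an asymptotic, network-independent learning rate when delays, losses and sleeping times are bounded. We give a rule that attains $n$ times that rate under a connectivity condition that is also necessary. It uses short messages and needs neither out-degrees nor ordered delivery. We also bound its transient. If information floods the network in an unknown time $H$, the average optimality gap is $\Delta$, and agents sample at a constant rate, then wrong beliefs decay exponentially after $\tilde O\big(H\min\{n,\Delta^{-2}\}+1/(n\Delta^2)\big)$ steps. For fixed $H$ and $\Delta$ this is bounded independently of $n$. For a fixed number of hypotheses, no rule with polylogarithmic messages improves the bound by more than logarithmic factors. Centralized accuracy can take about $nH$ steps even when the agents are identical and their model is correct.

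## I. Introduction

In non-Bayesian social learning, agents combine private observations with messages from their neighbors in order to select a hypothesis [2], [3]. For many rules the asymptotic learning rate does not depend on the network. This is useful only if the asymptotic regime is reached in a reasonable time.

Finite-time bounds are known for reliable networks. They depend on the spectral gap [4], are nearly linear in $n$ for an accelerated rule on fixed undirected graphs [5], and are exponential in $n$ for push-sum on general directed graphs [6]. The min-rule [7] avoids averaging, but assumes a correctly specified model. For fixed reliable networks with unrestricted messages, the exact asymptotic loss relative to a centralized observer was recently found in [8].

Mojica-Nava, Yanguas-Rojas and Uribe [1] treat sleeping agents, delays, losses, directed links and misspecified models together. Their theorem gives an asymptotic decay rate of at least $\Delta$, the optimality gap divided by $n$, and they leave the non-asymptotic analysis open. Their rule is built on robust push-sum [9], whose mixing-time bound is $n^{O(nL_s)}$ when every link delivers within $L_s$ steps. Push-sum is also known to converge when the intervals between communications grow logarithmically [10].

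*This paper makes three contributions:*

- We give a rule with asymptotic rate at least $n\Delta$ on every schedule in which each agent keeps influencing every other agent. No rule can learn in general without this condition.
- We prove finite-time bounds for every such schedule. One of them does not involve $n$. The other gives centralized accuracy, up to a logarithm, once information has crossed the network $3n$ times.
- We prove lower bounds for all algorithms with short messages. They match our transient up to logarithmic factors.

Several ingredients are borrowed. Enrolling agents one at a time by flooding is in the spirit of the counting protocol of Kuhn, Lynch and Oshman [11]. Nested random subsamples are standard in stream algorithms [12]. Intersecting confidence intervals is a form of Lepski's method [13]. Order-statistics sketches [14] approximate sums to a prescribed accuracy $\varepsilon$ with about $\varepsilon^{-2}$ registers; our rule keeps messages short without knowing the accuracy required, $n$, or $H$. Our first lower bound adapts the reduction of Kuhn and Oshman [15] for approximate counting. Our second adds a hybrid argument on a tree. Both use an inequality of Hadar, Liu, Polyanskiy and Shayevitz [16].

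Section II gives the model, the algorithm and the results. Section III analyzes the algorithm, and Section IV proves the lower bounds. Section V compares the rule with that of [1] on an example, and Section VI concludes.

**Notation:** Agents are $i,j$ and times are $k,s,t$. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

## II. Cooperative Learning: Problem, Network Model, and Results

### A. Problem Statement

There is a set $V$ of $n\ge2$ agents and a set $\Theta$ of $m\ge 2$ hypotheses. Agent $i$ has likelihoods $P^i_\theta$, $\theta\in\Theta$. Its observations $X^i_1,X^i_2,\dots$ have an unknown law $P^i$, which need not be one of the $P^i_\theta$. All observations are independent. As in [1], the goal is to find the set $\Theta^*$ of minimizers of

$$F(\theta)=\sum_{i\in V}D_{KL}(P^i\|P^i_\theta).$$

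We take $F$ finite and nonconstant, and put $\Delta=\frac1n\min_{\theta\notin\Theta^*}\big(F(\theta)-\min F\big)$.

Define the losses and their means by

$$\ell^i_\theta(x)=\log\frac{\max_{\theta'}P^i_{\theta'}(x)}{P^i_\theta(x)},\qquad f_i(\theta)=\mathbb E\,\ell^i_\theta(X^i_1),\qquad f=\frac1n\sum_{i\in V} f_i .$$

Then $nf-F$ does not depend on $\theta$. The belief of agent $i$ in $\theta$ at time $k$ is denoted $\mu_i^\theta(k)$.

### B. Network Model

At each time $k\ge1$ some agents wake up. An awake agent reads its inbox, takes one observation, and broadcasts a message. The message may reach any set of agents at any later times. Thus it may be lost, duplicated or overtaken, and the sender is not told. The *schedule* of wake-ups and deliveries is arbitrary, but independent of the observations and of the agents' random choices. We regard it as fixed.

Let $\leadsto$ be the smallest transitive relation such that $(i,s)\leadsto(i,t)$ for $s\le t$, and $(j,s)\leadsto(i,t)$ whenever $i$ reads at time $t$ a message broadcast by $j$ at time $s$. An interval $(s,t]$ is a *round* if $(j,s)\leadsto(i,t)$ for all $i,j$. Every agent wakes during a round.

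Set $T_0=0$, and let $T_{r+1}$ be the first $t$ for which $(T_r,t]$ is a round. The number of rounds completed by time $k$ is $R(k)=\max\{r:T_r\le k\}$.

**Assumption 1.** $R(k)\to\infty$.

The schedule has *flooding time at most $H$* if every interval of length $H$ is a round. Then $R(k)\ge\lfloor k/H\rfloor$. Under the network assumption of [1], this holds with $H=DL_s$, where $D$ is the diameter of the graph and $L_s$ is the delivery bound defined there.

**Remark 1.** Assumption 1 is necessary. If it fails, then after some time some agent $j$ never influences some agent $i$. Suppose that only $j$ can distinguish two hypotheses, and that its two likelihoods are positive. The state of $i$ depends on finitely many observations of $j$. Hence it cannot converge almost surely to the right answer under both hypotheses.

**Assumption 2.** The agents know a constant $\Lambda$ such that $0\le\ell^i_\theta\le\Lambda$ for all $i$ and $\theta$.

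For probability mass functions bounded below by $\beta$, as in [1], one can take $\Lambda=\log(1/\beta)$.

### C. Learning Algorithm and Main Results

Agents have distinct positive integer identifiers, and we name each agent by its identifier. Each agent also makes one private random draw. These requirements replace those of [1], where an agent knows its out-degree and keeps separate variables for each in-neighbor.

The agents form nested random groups, called *levels*. In each level, a *roll* assigns positions to the members, and a *ledger* visits the positions in turn and sums their empirical losses. Small levels finish early. An unfinished level may be biased toward well-connected agents, and nobody knows which levels have finished. The belief computation therefore lets a larger level refine the smaller ones but never contradict them.

Fix $\delta\in(0,1)$ and put

$$\lambda_k=\log(32mk^5/\delta).$$

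When agent $i$ has $w$ observations, $\bar\ell^i\in\mathbb R^m$ denotes its average loss vector, with each coordinate rounded down to a multiple of $\Lambda2^{-\lceil\log_2w\rceil}$.

---

**Algorithm 1** (for agent $i$)

**Initialize.** Draw $\xi_i$ uniformly from $(0,1)$. Agent $i$ is a *member* of level $g\in\{0,1,\dots\}$ if $\xi_i\le2^{-g}$. For each such level, store

- a record consisting of the tag $i$, the roll $(N,\mathrm{last},\mathrm{next})=(1,i,0)$, and the ledger $(\kappa,q,\Sigma)=(0,1,\mathbf 0)$;
- a private position $p=1$ and a private vector $z=\mathbf 0$.

All other levels have tag $0$ and no record.

**On waking:**

1. **Merge.** For each level, consider those stored or received records that have the largest tag. Keep that tag, the lexicographically largest of their rolls, and the lexicographically largest of their ledgers. If the tag has increased, set $p\gets0$ and $z\gets\mathbf 0$.
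2. **Update.** Take an observation and recompute $\bar\ell^i$. For each level of which $i$ is a member:
   - *Enroll.* If $\mathrm{last}\ne i$ and $p=0$, set $\mathrm{next}\gets\max\{\mathrm{next},i\}$. If $\mathrm{last}=i$, set $p\gets N$, and if also $\mathrm{next}\neq0$, replace the roll by $(N+1,\mathrm{next},0)$.
   - *Contribute.* If $p=q$, replace the ledger by $(\kappa+1,q',\Sigma+\bar\ell^i-z)$ and set $z\gets\bar\ell^i$. Here $q'=q+1$ if $q<N$, and $q'=1$ otherwise.
3. **Broadcast** all stored records.

**Belief at time $k$.** Let $N_g,\Sigma_g$ be the values stored for level $g$. For each $\theta$, start with $I=\mathbb R$ and go through the stored levels in decreasing order of $g$. Replace $I$ by $I\cap I_g$ whenever this intersection is nonempty, where

$$I_g=\Big\{x:\ \big|x-\Sigma_g(\theta)/N_g\big|\le\Lambda\sqrt{2\lambda_k/N_g}\Big\}.$$

Let $\hat f_{i,k}(\theta)$ be the point of the final $I$ nearest to $\Sigma_0(\theta)/N_0$, and set

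$$\mu_i^\theta(k)\propto\exp\big(-kN_0\hat f_{i,k}(\theta)\big).$$

---

The time $k$ is used only to compute beliefs. A record has $m+6$ numbers, and with probability at least $1-\delta$ there are at most $\lceil\log_2(n/\delta)\rceil$ nonempty levels. With identifiers of size polynomial in $n$, messages and memory then take $O(m\log(nk)\log(n/\delta))$ bits.

Let $w_j(t)$ be the number of observations of agent $j$ by time $t$. For $R(k)\ge3n$, put

$$w(k)=1+\min_jw_j\big(T_{R(k)-n-1}\big)\ \ge\ R(k)-n .$$

**Theorem 1 (Main Result).** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(a) Almost surely, for all $i\in V$, $\theta_v\notin\Theta^*$ and $\theta_w\in\Theta^*$,*

$$\lim_{k\to\infty}\frac1k\log\frac{\mu_i^{\theta_v}(k)}{\mu_i^{\theta_w}(k)}=-\big(F(\theta_v)-F(\theta_w)\big)\le-n\Delta .$$

*With probability at least $1-\delta$, the next two statements hold for all $i$ and $k$ simultaneously.*

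*(b) If $R(k)\ge24\lambda_k$, then $\|\hat f_{i,k}-f\|_\infty\le10\Lambda\sqrt{\lambda_k/R(k)}$.*

*(c) If $R(k)\ge3n$, then $N_0=n$ and $\|\hat f_{i,k}-f\|_\infty\le\Lambda\sqrt{\lambda_k/(n\,w(k))}$.*

Theorem 1 of [1] gives the bound $-\Delta$ in place of (a), under a stronger network assumption. An asymptotic rate can always be inflated by raising beliefs to a power, so the accuracy bounds (b) and (c) are the more informative statements. Bound (b) does not involve $n$. Bound (c) is, up to the logarithm, the accuracy of an observer who holds $w(k)$ samples from every agent.

**Corollary 1.** *Suppose that the flooding time is at most $H$ and that every agent wakes at least once in any $L_u$ consecutive steps. With probability at least $1-\delta$, we have $\mu_i^\theta(k)\le e^{-k\Delta/2}$ for all $i$, all $\theta\notin\Theta^*$, and all $k$ such that*

$$k\ \ge\ 2000\left(H\min\Big\{n,\frac{\Lambda^2\lambda_k}{\Delta^2}\Big\}+\frac{L_u\Lambda^2\lambda_k}{n\Delta^2}\right).\tag{1}$$

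*If also $k\ge3nH$, the bound improves to $e^{-kn\Delta/2}$.*

**Remark 2.** The algorithm printed in [1] uses an observation only at wake-ups, while its analysis adds one at every step. We read that theorem in the second sense, since summing intermittent observations weights agents by their sampling frequencies (compare [17]). Algorithm 1 uses averages, so it minimizes $F$ however unequal the frequencies are.

For the lower bounds, a *$B$-bit algorithm* is any rule whose broadcasts up to the time considered are strings of $B$ bits. Agents have distinct identifiers in $\{1,\dots,2n\}$, a common clock, shared randomness and unlimited memory. They know $n$, $H$ and all likelihood families. An inbox is a set of messages, each labeled with its sender's identifier. Agents are not told the schedule or which identifiers are in use.

**Theorem 2 (Lower Bounds).** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $H\ge3$, $B\ge1$ and every $B$-bit algorithm. In each case below there is an instance with two hypotheses, no sleeping, and flooding time at most $H$, on which some agent's decision at time $k$ is wrong with probability at least $1/3$.*

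*(a) Suppose $0<\Delta\le c$ and*

$$k\le c\Big(\frac HB\min\{n,\Delta^{-2}\}+\frac1{n\Delta^2}\Big).$$

*The instance has $\Lambda=\log3$ and average gap at least $\Delta$.*

*(b) Suppose $\varepsilon>0$, $k\ge H$ and*

$$k\varepsilon^2\sqrt{nkB/H}\le c/\log^5n .$$

*All agents have the likelihoods $P_\theta(x)\propto e^{\theta\varepsilon x}$, with $\theta,x\in\{\pm1\}$, and all observations are drawn from the same $P_\theta$.*

Part (a) matches (1), for $L_u=1$ and fixed $m$ and $\Lambda$, up to logarithmic factors when $B$ is polylogarithmic. In part (b), a centralized observer succeeds at a time $k_0$ of order $1/(n\varepsilon^2)$. No $B$-bit algorithm does so on all schedules if $H\le k_0\le c\,nH/(B\log^{10}n)$. By Corollary 1, Algorithm 1 succeeds in time $\tilde O(k_0)$ whenever $k_0\ge nH$. So the threshold $nH$ is not caused by misspecification or by differences between agents.

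## III. Finite-Time Convergence Analysis

We first analyze one level deterministically. We then control the statistical errors and prove Theorem 1.

### A. Exact Summation over an Unreliable Network

Fix a level with member set $U$ of size $u\ge1$, and let $a^*=\max U$. An *entry* is a ledger with tag $a^*$. It is *full* if every member has contributed to it. The *sample size* of a full entry is the smallest number of observations behind any member's latest contribution.

**Lemma 1.**

*(i) There is at most one entry for each value of $\kappa$. Its vector $\Sigma$ is the sum of the latest contributions of the members that have contributed so far. The times of the contributions do not depend on the observations.*

*(ii) At most $u$ full entries have the same sample size.*

*(iii) If $R(k)\ge3u$, then at time $k$ every agent holds tag $a^*$, count $N=u$, and a full entry whose latest contributions were all made after time $T_{R(k)-u-1}$. Its sample size is at least $R(k)-u\ge2u$.*

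*Proof.* The pairs (tag, roll) and (tag, ledger) never decrease lexicographically along $\leadsto$. So whatever one agent holds at the start of a round, every agent holds at least that at its end. An agent that holds tag $a^*$ never resets $p$ or $z$ again. We consider only this tag.

We claim that all rolls with count $N$ have the same value $\mathrm{last}=j_N$, and that $j_1,j_2,\dots$ are distinct members. This holds for $N=1$, with $j_1=a^*$. Count $N+1$ can be created only by $j_N$, and only once, because that agent's roll never decreases. The agent $j_{N+1}$ wrote its identifier into a roll with count $N$ while it had $p=0$ and differed from $j_N$. The agents $j_1,\dots,j_{N-1}$ had set their positions before count $N$ existed. So $j_{N+1}$ is new, which proves the claim. In particular, $N\le u$, and only $j_q$ can have position $q$.

An entry addressed to position $q$ can therefore be extended only by $j_q$, and only once. At that moment $z$ is the previous contribution of $j_q$, or $\mathbf 0$ if there is none. Induction on $\kappa$ gives the first two claims of (i). The observations affect only $\Sigma$ and $z$, and $\Sigma$ comes last in the lexicographic order. This gives the third claim. The same arguments apply to any other tag, because no agent returns to a tag it has left. Hence all records have the size stated in Section II.

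Once a full entry exists, $j_u$ has been enrolled, so each $j_q$ with $q<u$ holds a count larger than $q$. From then on the ledger visits the positions cyclically. In any $u$ further steps every member contributes again, with more observations than before. This proves (ii).

For (iii), suppose that a count $N<u$ exists at time $T_r$. Unless count $N+1$ exists at $T_{r+1}$, all agents then hold count $N$, and a member outside $\{j_1,\dots,j_N\}$ holds $\mathrm{next}\ne0$. By $T_{r+2}$, agent $j_N$ has seen such a roll and created count $N+1$. Thus count $u$ exists by $T_{2u-2}$. By $T_{2u-1}$ all agents hold it, and all members know their positions.

In each later round, the addressee of the newest entry wakes while holding that entry or a later one. So the ledger advances at least once per round, in cyclic order. Put $r=R(k)-u-1\ge2u-1$. Every member contributes during $(T_r,T_{r+u}]$. By $T_{r+u+1}\le k$, every agent holds the resulting entry or a later one. A contribution made after $T_r$ uses at least $r+1$ observations. ∎

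### B. Accuracy of the Levels

Let $U_g=\{j:\xi_j\le2^{-g}\}$, so that $U_0=V$. For nonempty $U\subseteq V$, write $f_U=|U|^{-1}\sum_{j\in U}f_j$.

**Lemma 2.** *With probability at least $1-\delta$, both of the following hold.*

*(i) $|U_{g+1}|\ge|U_g|/4$ whenever $|U_g|>8\lambda_1$.*

*(ii) For every agent, time $k$ and level $g$ with $1\le u=|U_g|\le R(k)/3$, the entry held by the agent satisfies*

$$\|\Sigma_g/u-f_{U_g}\|_\infty\le\Lambda\sqrt{\lambda_k/(uw)},\tag{2}$$

*where $w$ is its sample size. Moreover, for every $\theta$ the corresponding interval $I_g$ contains $f(\theta)$.*

*Proof.* We exclude three events.

*Level sizes.* The sizes $|U_g|$ form a Markov chain that moves from $u$ to a $\mathrm{Bin}(u,1/2)$ variable. It visits each $u\ge1$ at most twice in expectation. At each visit, it falls below $u/4$ with probability at most $e^{-u/8}$. So (i) fails with probability at most

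$$\sum_{u>8\lambda_1}2e^{-u/8}\le18e^{-\lambda_1}<0.3\,\delta .$$

*Choice of members.* Ordering the agents by $\xi_j$ gives a uniform permutation. Let $V_u$ consist of its first $u$ agents. Every nonempty $U_g$ is one of these sets. Hoeffding's inequality holds for sampling without replacement [18]. It gives

$$\|f_{V_u}-f\|_\infty\le\Lambda\sqrt{\frac{\log(32mu^2/\delta)}{2u}}\quad\text{for all }u,\tag{3}$$

except with probability at most $\sum_u\delta/(16u^2)<0.2\,\delta$.

*Observations.* Condition on all the $\xi_j$. By Lemma 1(i), the numbers of observations used in each entry are now fixed. Consider a full entry of sample size $w$ in a level of size $u$. Before rounding, $\Sigma(\theta)/u$ has mean $f_{U_g}(\theta)$. It is a sum of independent terms whose squared ranges add up to at most $\Lambda^2/(uw)$. Rounding changes it by at most $\Lambda/w$. Hence

$$\|\Sigma/u-f_{U_g}\|_\infty\le\Lambda\sqrt{\frac{\log(32mu^3w^2/\delta)}{2uw}}+\frac\Lambda w,\tag{4}$$

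except with probability at most $\delta/(16u^3w^2)$. Levels of equal size have the same members and run identically. By Lemma 1(ii), the probability that (4) fails for some full entry is at most $\sum_{u,w}\delta/(16u^2w^2)<0.2\,\delta$.

Suppose none of these events occurs, and let $u\le R(k)/3$. Lemma 1(iii) gives $N_g=u$ and $2u\le w\le k$. Both logarithms in (3) and (4) are then at most $\lambda_k$. Also $\lambda_k>9$, because $k\ge3$. So the right side of (4) is at most

$$\Lambda\frac{\sqrt{\lambda_k}+1}{\sqrt{2uw}}\le\Lambda\sqrt{\frac{\lambda_k}{uw}},$$

which is (2). Adding (3) and using $w\ge2$ gives $\|\Sigma_g/u-f\|_\infty\le\Lambda\sqrt{2\lambda_k/u}$. ∎

### C. Proof of Belief Concentration

*Proof of Theorem 1.* (a) Almost surely there are finitely many nonempty levels. By Lemma 1 and the strong law of large numbers, $N_g=|U_g|$ for large $k$, and $\Sigma_g/N_g\to f_{U_g}$. The half-widths of the intervals $I_g$ tend to infinity. So for large $k$ they all contain $\Sigma_0(\theta)/n$, and $N_0\hat f_{i,k}=\Sigma_0\to nf$. The definition of the beliefs gives (a).

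For the rest of the proof, work on the event of Lemma 2.

(c) Every level has size at most $R(k)/3$. So every $I_g$, and hence the final interval $I$, contains $f(\theta)$. Projection onto $I$ cannot increase the distance to $f(\theta)$. Now apply (2) to level $0$, whose entry has sample size at least $w(k)$ by Lemma 1(iii).

(b) Write $R=R(k)$. If $R\ge3n$, then $nw(k)\ge2(R-n)\ge R$, and (b) follows from (c).

Otherwise let $g\ge1$ be the smallest index with $|U_g|\le R/3$. Then $|U_{g-1}|>R/3\ge8\lambda_1$, so $|U_g|>R/12$ by Lemma 2(i). The intervals of all nonempty levels $g'\ge g$ contain $f(\theta)$, so none of them is skipped. Hence the final $I$ lies in $I_g$, whatever the remaining levels hold. Both $f(\theta)$ and $\hat f_{i,k}(\theta)$ belong to $I_g$, whose length is at most

$$2\Lambda\sqrt{24\lambda_k/R}\le10\Lambda\sqrt{\lambda_k/R}.\qquad∎$$

*Proof of Corollary 1.* It suffices to show $\|\hat f_{i,k}-f\|_\infty\le\Delta/4$. This gives $\mu_i^\theta(k)\le e^{-kN_0\Delta/2}$, where $N_0\ge1$ always and $N_0=n$ for $k\ge3nH$.

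If the minimum in (1) is its second term, then $R(k)\ge1600\Lambda^2\lambda_k/\Delta^2$. Since $\Delta\le\Lambda$, part (b) applies and gives the claim.

If the minimum is $n$, then $R(k)\ge3n$. Moreover $T_{R(k)-n-1}\ge k-(n+2)H\ge k/2$, so $w(k)\ge k/(2L_u)$. Part (c) and the last term of (1) give the claim. ∎

**Remark 3.** Running level $0$ alone gives a deterministic rule with $m+6$ numbers per message. The same proof gives (a) and (c) for it.

## IV. Lower Bounds on the Transient

### A. Reduction to Two Parties

Two uniform signs $x,y$ have correlation $\rho$ if $\mathbb E[xy]=\rho$. We use the following result.

**Theorem 3** (Hadar, Liu, Polyanskiy and Shayevitz [16]). *Alice holds $(x_r)$ and Bob holds $(y_r)$, where the pairs $(x_r,y_r)$ are independent pairs of uniform signs with correlation $\rho$. Let $\Pi_\rho$ be the law of the transcript of an interactive protocol that exchanges at most $K$ bits. Then $D_{KL}(\Pi_\rho\|\Pi_0)\le\rho^2K\log2$.*

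Suppose the correlations $\rho_r$ vary with $r$, and let $\rho=\max_r|\rho_r|>0$. Bob can produce them from correlation $\rho$ by multiplying each $y_r$ by an independent sign of mean $\rho_r/\rho$. This operation preserves the uncorrelated law. Condition on all auxiliary randomness and apply Pinsker's inequality. For any output bit included in the transcript,

$$\big|\mathbb P_{(\rho_r)}(\text{output}=+1)-\mathbb P_0(\text{output}=+1)\big|\le\sqrt K\,\max_r|\rho_r| .\tag{5}$$

Our networks consist of *hubs* and *sensors*. Every agent hears every hub. Each sensor is heard by at least one hub and by no sensor. Let $L=\lfloor H/3\rfloor$. Messages sent at multiples of $L$ are read one step later, and all other messages are lost. The flooding time is at most $2L+1\le H$. With

$$Q=kB/H,$$

each hub successfully broadcasts at most $5Q$ bits by time $k$.

A *gadget* has four potential sensors $(a,b)\in\{\pm1\}^2$, with distinct identifiers, and two signs $x,y$. It is attached to two disjoint groups of hubs. The first group hears sensor $(a,b)$ if and only if $a=x$. The second hears it if and only if $b=y$. Sensor $(-x,-y)$ is absent from the network. So each gadget supplies exactly three agents.

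Suppose the hubs are divided between Alice and Bob, with all first groups belonging to Alice and all second groups to Bob. Alice knows the signs $x$ and Bob knows the signs $y$. Everything else is public, including the observations of all potential sensors. Since sensors hear only hubs, both parties can compute the messages of every potential sensor from the hubs' broadcasts. Each party can also form the inboxes of its own hubs. With $h'$ hubs, they can therefore simulate the algorithm and announce the decision of hub 1 using

$$K\le5h'Q+1\tag{6}$$

bits.

**Remark 4.** These networks satisfy the network assumption of [1]. The bounds also hold if agents know their degrees. Indeed, add every missing link with a constant delay larger than $k$. All degrees become $n-1$, and nothing changes up to time $k$.

### B. Proof of Theorem 2(a)

Let $P_\theta(x)=(2+\theta x)/4$ for $\theta,x\in\{\pm1\}$. Then $\Lambda=\log3$ and

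$$F(-1)-F(+1)=\log3\sum_j\mathbb E X^j_1.\tag{7}$$

Suppose that on every instance with average gap at least $\Delta$, every agent errs at time $k$ with probability less than $1/3$.

First let all observations have mean $\Delta$, or let all have mean $-\Delta$. Both instances have gap at least $\Delta$, and their minimizers differ. The divergence between the two laws of all observations up to time $k$ is $O(nk\Delta^2)$. Pinsker's inequality gives $k\ge c/(n\Delta^2)$.

Next take $J=\lfloor(n-2)/3\rfloor\ge n/4$ gadgets, all attached to hub 1 and hub 2. The at most two remaining agents are also hubs. Observations of hubs have mean $0$, and those of sensor $(a,b)$ have mean $ab/2$. By (7),

$$F(-1)-F(+1)=-\frac{\log3}2\sum_{r=1}^Jx_ry_r .$$

Let $\rho=\max\{20\Delta,10/\sqrt J\}$, which is small by the choice of $c$ and $n_0$. Draw the pairs with correlation $\pm\rho$. By Chebyshev's inequality, $\pm\sum_r x_ry_r\ge\rho J/2$ with probability at least $0.96$. On that event the gap is at least $\rho/16\ge\Delta$, and the minimizer is $\mp1$.

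The probabilities that hub 1 decides $+1$ under the two correlations therefore differ by at least $1-2(1/3+0.04)>1/4$. By (5) and (6),

$$2\rho\sqrt{20Q+1}\ge1/4.$$

Since $\rho$ is small, this gives $Q\ge c\min\{n,\Delta^{-2}\}$. Combining the two lower bounds on $k$ and decreasing $c$ proves (a). ∎

### C. Proof of Theorem 2(b)

The idea is to move the signal onto a small set of sensors, in steps that the algorithm cannot detect.

Put $\gamma=k\varepsilon^2\sqrt{nQ}\le c/\log^5n$, and note that $Q\ge1$. Say that an agent has *parameter* $\eta$ if its observations have law proportional to $e^{\eta x}$ on $\{\pm1\}$. The divergence of this law from the uniform law is at most $\eta^2$. If $Q>n/64$, then $nk\varepsilon^2\le8\gamma$, and the claim follows from Pinsker's inequality. So assume $Q\le n/64$.

*The network.* Choose $h=2^d$ with $\frac18\sqrt{n/Q}<h\le\frac14\sqrt{n/Q}$. Index $h$ hubs by the binary words of length $d$. For each word $\omega$ of length at most $d$, create a class of

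$$s=\lfloor(n-h)/(2h-1)\rfloor$$

sensors, heard by the hubs whose index begins with $\omega$. The *depth* of the class is the length of $\omega$. The remaining agents are hubs that hear no sensor. There are fewer than $3h$ hubs, and

$$s\le8\sqrt{nQ},\qquad h\le hQ\le\sqrt{nQ}.\tag{8}$$

Hubs have fixed identifiers. Sensors receive distinct identifiers chosen uniformly at random from the rest of $\{1,\dots,2n\}$.

Give the hubs parameter $\varepsilon$, and give the sensors of depth $e$ parameter $\eta_e$. Let $\pi(\eta_0,\dots,\eta_d)$ be the probability that hub 1 decides $+1$ at time $k$. Put $\bar\eta=(d+1)\varepsilon$. For small $c$ we have $k\bar\eta^2\le1$.

**Lemma 3.** *Let $0\le e<d$ and $|\tau|\le\bar\eta$. Replacing $(\eta_e,\eta_{e+1})=(\nu+\tau,\nu-\tau)$ by $(\nu,\nu)$ changes $\pi$ by at most*

$$C\big(\sqrt n\,k\bar\eta^2+\bar\eta\sqrt{khQ\log n}\big).$$

*Proof.* For each word $\omega$ of length $e$, generate the classes $\omega$, $\omega0$ and $\omega1$ from $s$ gadgets. Their first group consists of the hubs with prefix $\omega0$, and their second of the hubs with prefix $\omega1$. All signs are independent and uniform. All potential sensors receive distinct random identifiers, which is possible because their number is at most $4/3$ times the number of sensors.

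Give sensor $(a,b)$ the parameter $\nu+\tau\,abxy$. The sensor heard by both groups then has parameter $\nu+\tau$, and the other two present sensors have parameter $\nu-\tau$. So this construction produces exactly the required law.

In one gadget, let $S_{ab}$ be the sum of the $k$ observations of sensor $(a,b)$, and let $Z=\sum_{a,b}ab\,S_{ab}$. Write $\mathbb E_0$ for expectation when $\tau=0$. Under that law $Z$ is symmetric, and Hoeffding's lemma gives $\mathbb E_0\exp(tZ)\le \exp(2kt^2)$ for all real $t$. The joint density of the observations and signs of the gadget, relative to $\tau=0$, is

$$\frac{\exp(\tau xyZ)}{\mathbb E_0\cosh(\tau Z)}=\frac{\cosh(\tau Z)}{\mathbb E_0\cosh(\tau Z)}\cdot\big(1+xy\tanh(\tau Z)\big).$$

The first factor is the density of the observations. The second says that, given the observations, $x$ and $y$ are uniform signs with correlation $\tanh(\tau Z)$. We remove the two factors in turn.

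Since $k\tau^2\le1$, comparing power series gives $0\le\cosh(\tau Z)-1\le k\tau^2\cosh(Z/\sqrt k)$. So the $\chi^2$-divergence associated with the first factor is at most

$$\mathbb E_0\big(\cosh(\tau Z)-1\big)^2\le k^2\tau^4\,\mathbb E_0\cosh(2Z/\sqrt k)\le Ck^2\tau^4 .$$

There are at most $n$ independent gadgets, and $D_{KL}\le\chi^2$. By Pinsker's inequality, removing the first factor from all gadgets changes the law by at most $C\sqrt n\,k\tau^2$ in total variation.

The observations now have their $\tau=0$ law. Condition on them and on all identifiers. Give Bob the indexed hubs whose letter in position $e+1$ is $1$, and give Alice all other hubs. By (5) and (6), removing the correlations changes the conditional probability of deciding $+1$ by at most $|\tau|\sqrt{16hQ}\,\max|Z|$, where the maximum is over gadgets. Finally, the moment bound on $Z$ gives $\mathbb E_0\max|Z|\le\sqrt{8k\log(2n)}$. ∎

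Start with all parameters equal to $\varepsilon$. For $e=d-1,\dots,0$, make the replacement

$$(\eta_e,\eta_{e+1}):\quad\big(\varepsilon,(d-e)\varepsilon\big)\ \longrightarrow\ \big((d-e+1)\varepsilon,\,0\big).$$

Both pairs have the same sum, so two applications of Lemma 3 compare them. By (8), the total change in $\pi$ is at most

$$C\big(d^3\gamma+d^2\sqrt{\gamma\log n}\big).$$

At the end, only the hubs and the $s$ sensors of depth $0$ have nonzero parameters. The divergence from the experiment in which every parameter is $0$ is at most

$$k\big(s\bar\eta^2+3h\varepsilon^2\big)\le Cd^2\gamma.$$

Now $d\le\log_2n$ and $\gamma\le c/\log^5n$. So for small $c$, the probability that hub 1 decides $+1$ under $\theta=+1$ is within $1/6$ of its value when every parameter is $0$. The same argument with $-\varepsilon$ applies to $\theta=-1$. Hence the two error probabilities, averaged over the identifiers, add up to at least $2/3$. Some assignment of identifiers and some $\theta$ give error probability at least $1/3$. ∎

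## V. An Example

The improvement over [1] does not come only from a sharper analysis. Join two cliques of $n/2$ agents by one bidirectional link. Let nobody sleep, and let every message arrive in one step, so that $H\le4$. Use the likelihoods of Section IV-B, with observation means $-1/4$ in the first clique $A$ and $3/4$ in the second. Then $\Theta^*=\{+1\}$ and $\Delta=\Lambda/4$. By Corollary 1, Algorithm 1 learns in a time that depends only on $\delta$.

For the rule of [1], let $y_i$ be the push-sum weight and $d_i$ the degree of agent $i$. Put $\varphi_i=y_i\log(\mu_i^{+1}/\mu_i^{-1})$ and $\sigma_i=\varphi_i/(d_i+1)$. Starting from zero, these satisfy

$$\varphi_i(k+1)=\sigma_i(k)+\sum_{j\sim i}\sigma_j(k-1)+\Lambda X^i_{k+1}.$$

Induction gives $|\sigma_i(k)|\le2\Lambda k/n$. Consider

$$M(k)=\sum_{i\in A}\big[\varphi_i(k)+(n/2-1)\,\sigma_i(k-1)\big].$$

If $a\in A$ and $b\notin A$ are the ends of the connecting link, then

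$$M(k+1)-M(k)=\Lambda\sum_{i\in A}X^i_{k+1}+\sigma_b(k-1)-\sigma_a(k).$$

By Hoeffding's inequality, $M(k)\le-\Lambda nk/16+C k^2/n$ with probability at least $1-e^{-cnk}$. This bound is negative for $1\le k\le cn^2$. Some agent in $A$ then prefers the wrong hypothesis at time $k-1$ or $k$. So on this network the transient falls from at least order $n^2$ to a constant.

## VI. Conclusions

Cooperative learning is possible with short messages under the weakest connectivity condition, at $n$ times the asymptotic rate of [1]. For a fixed number of hypotheses and polylogarithmic messages, the worst-case learning time over schedules with flooding time $H$ is $H\min\{n,\Delta^{-2}\}+1/(n\Delta^2)$, up to logarithmic factors.

This optimality is a worst-case statement, and particular graphs may admit faster rules. Our lower bounds do not cover agents that know their out-degrees when every link is also fast. The best dependence of the message length on $m$ remains open, as does the exact learning time for correctly specified models below the threshold $nH$.
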